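# MixLasso Revisited: Risk Bounds via a Single Tangent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the risk bound of Yen et al. for *MixLasso*, a greedy convex estimator for generalized mixed regression, and derive it from one tangent inequality. For the regularization parameters of the original analysis, the theorem follows in a few lines, for every number of iterations, with no convergence analysis and no covering argument. This proof also shows that, for those parameters, the hypotheses already force the zero predictor to be nearly optimal. We therefore give a second short proof, for parameters that do not have this defect. It recovers the stated iteration and sample bounds. It also shows that $O(KR^2/\epsilon)$ components suffice to compete with $K$ components of total norm $R$, assuming only bounded data.

## 1 Introduction

The *Generalized Mixed Regression* problem asks for $K$ linear functions such that each response is close to the sum of some subset of them. The subsets are not observed, and fitting the standard version, with one function per response, is NP-hard [2].

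Yen et al. [1] proposed *MixLasso*, which builds on the Latent Feature Lasso [3] and solves a convex relaxation greedily. Their main result [1, Theorem 2] says that, for suitable regularization parameters $\lambda,\tau$, the output has excess risk at most $\epsilon$ with probability $1-\rho$ when the numbers of iterations and samples satisfy

$$T\ge \frac{4\gamma}{\mu^2\beta}\cdot\frac K\epsilon,\qquad N=\Omega\Big(\frac{DK}{\epsilon^3}\log\frac{RK}{\epsilon\rho}\Big). \tag{1}$$

Here $D$ is the dimension, $\gamma$ is a smoothness constant, $\beta$ is a restricted strong convexity constant, and $\mu=3/5$. Their proof takes $\lambda=1/(NK)$ and $\tau=1/(NR^2)$ and needs $N\gtrsim DT/\epsilon^2$, so the constant in $\Omega$ depends on $\gamma/\beta$. It converts a one-coordinate step into a problem over all coordinates, separates two regimes of convergence, bounds the norm of a restricted minimizer, and applies uniform convergence. Convergence bounds of the same form appear in [4].

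Several standard ideas are used below. The recursion $e_{t+1}\le e_t-e_t^2/C$ is classical in greedy approximation [5]. Fully corrective methods are compared with an arbitrary reference point in [6, 7], and [6] combines this with covering numbers. Bach [8] and Yu et al. [9] analyze multiplicatively approximate greedy steps, and we take from them the device of inflating the reference penalty by $1/\mu$. Writing a norm as a minimum of weighted quadratics is also standard [8].

In this work, we bound the excess empirical risk of an iterate by the largest slope of the loss at that iterate (Lemma 1). This has two consequences.

- At the origin, it proves the theorem of [1] with the original $\lambda,\tau$ (Theorem 2). To our knowledge, this argument and the degeneracy it exposes are new.
- Along the iterates, it proves the theorem for a non-degenerate choice of $\lambda,\tau$ (Theorem 3). This proof keeps a greedy recursion and a net, but drops the other three steps of the original.

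Strong convexity is needed in neither proof. It enters only through the inequality $\beta K\le1$, which converts our conditions to the form (1).

## 2 Generalized Mixed Regression

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. copies of $(x,y)\in\mathbb R^D\times\mathbb R$, with $\|x\|\le1$ and $|y|\le1$. For a matrix $W$ with any number $m$ of rows, put

$$\ell_W(x,y):=\min_{b\in\{0,1\}^m}\tfrac12\,(y-b^{\mathsf T}Wx)^2 .$$

The risk $r(W)$ is the expectation of $\ell_W$, and $r_N(W)$ is its sample mean. Since $b=0$ is allowed,

$$0\le \ell_W\le \ell_0=y^2/2\le 1/2. \tag{2}$$

Fix $\epsilon,\rho\in(0,1)$ and a reference matrix $\bar W$ with rows $\bar w_1,\dots,\bar w_K$ and $\|\bar W\|_F\le R$. In [1] this is the risk minimizer, but any fixed matrix will do. When comparing with (1), we take $R\ge1$ and read logarithms as at least 1.

## 3 MixLasso: The Convex Estimator

The estimator has a coefficient $c_z\ge0$ for each pattern $z\in\{0,1\}^N$. Its objective is $F(c):=f(c)+\lambda\|c\|_1$, where $\lambda,\tau>0$ and

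$$f(c):=\min_{(w_z)}\ \frac1{2N}\sum_{i=1}^N\Big(y_i-\sum_z z_i\langle w_z,x_i\rangle\Big)^2+\frac\tau2\sum_z\frac{\|w_z\|^2}{c_z}. \tag{3}$$

Both sums over $z$ range over the support of $c$. Note that $f\ge0$ and $F(0)=r_N(0)\le1/2$.

Problem (3) is a ridge regression. Let $A_z$ be the positive semidefinite matrix with entries $z_iz_j\langle x_i,x_j\rangle/(N\tau)$, let $H=I+\sum_zc_zA_z$, and let $\mathbf y=(y_i)_{i\le N}$. The optimal residual vector is $\alpha=H^{-1}\mathbf y$, and

$$2Nf(c)=\mathbf y^{\mathsf T}H^{-1}\mathbf y=\max_{\xi\in\mathbb R^N}\ \big(2\mathbf y^{\mathsf T}\xi-\xi^{\mathsf T}H\xi\big).$$

This is the dual form used in [1]. It shows that $f$ is convex and differentiable, with slopes

$$s_z(c):=-\frac{\partial f}{\partial c_z}(c)=\frac{\|v_z\|^2}{2\tau}\ge0,\qquad v_z:=\frac1N\sum_i z_i\alpha_ix_i .$$

We write $S(c):=\max_zs_z(c)$ and $\kappa:=\sqrt{2\lambda\tau}$.

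To represent $\bar W$, choose an optimal subset of its rows for each sample. Let $\bar z^k\in\{0,1\}^N$ mark the samples that use row $k$, and let $\bar c_z:=\#\{k:\bar z^k=z\}$, so that $\|\bar c\|_1=K$. The rows $w_z=\sum_{k:\bar z^k=z}\bar w_k$ reproduce the predictions of $\bar W$, and $\sum_z\|w_z\|^2/\bar c_z\le R^2$ by Cauchy–Schwarz. Substituting them in (3) gives

$$f(a\bar c)\le r_N(\bar W)+\frac{\tau R^2}{2a}\qquad\text{for every }a>0. \tag{4}$$

## 4 Algorithm

**Algorithm 1** (from [1]). Start from $c^0=0$. For $t=0,\dots,T-1$:

1. Find a pattern $z$ with $s_z(c^t)\ge\mu S(c^t)$.
2. Let $c^{t+1}$ minimize $F$ over nonnegative vectors supported in $\operatorname{supp}(c^t)\cup\{z\}$.

Return the matrix $\hat W$ whose rows solve (3) at $c^T$.

Step 1 is implemented in [1] by a semidefinite relaxation. As in the analysis there, we take both steps to be carried out as specified, and any $\mu\in(0,1]$ is allowed. The values $F(c^t)$ are nonincreasing, and $\hat W$ has at most $T$ rows. By first-order optimality in Step 2, every iterate $c$ satisfies

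$$s_z(c)=\lambda\qquad\text{whenever }c_z>0. \tag{5}$$

## 5 Analysis

The theorem of [1] has two hypotheses.

**(A)** The coordinate-wise gradient of $f$ is $\gamma$-Lipschitz. Thus increasing $c_z$ by $\eta\ge0$ lowers $f$ by at least $\eta s_z(c)-\gamma\eta^2/2$.

**(B)** $F$ is $\beta$-strongly convex on the support of $\bar c$. Since $f$ is bounded, this can hold only on a bounded region. We need it only on the segment from $0$ to $\bar c$.

Both are properties of the sample. "With probability $1-\rho$" means that, outside an event of probability at most $\rho$, the conclusion holds for every sample satisfying the stated hypotheses and for every run of the algorithm.

### 5.1 Convergence Analysis

The following lemma is the tangent inequality of the title.

**Lemma 1.** *Every iterate $c$, including $c=0$, satisfies*

$$F(c)\le f(u)+S(c)\|u\|_1\qquad\text{for all }u\ge0, \tag{6}$$

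*and consequently*

$$F(c)\le r_N(\bar W)+R\sqrt{2\tau K\,S(c)}. \tag{7}$$

Either all slopes are small, and Lemma 1 shows that the iterate is good, or some slope is large, and the next step makes progress. This gives the following rates, which are needed only for Theorem 3.

**Theorem 1.** *Let $T\ge1$. Under (A), for every $u\ge0$,*

$$F(c^T)\le f(u)+\frac\lambda\mu\|u\|_1+\frac{2\gamma\|u\|_1^2}{\mu^2T}. \tag{8}$$

*Without (A) or (B),*

$$F(c^T)\le r_N(\bar W)+\kappa R\sqrt{K/\mu}+\frac{2KR^2}{\mu T}. \tag{9}$$

Inequality (8) implies the auxiliary convergence bound [1, Theorem 1] with constant 4 in place of the printed 2. This costs nothing in the risk bound.

The next lemma is our only use of strong convexity.

**Lemma 2.** *Under (B), $\beta K\le1$. Hence $\gamma K^2\le\gamma K/\beta$.*

### 5.2 Generalization Analysis

We first treat the parameters chosen in [1].

**Theorem 2.** *Let $\lambda=1/(NK)$ and $\tau=1/(NR^2)$, and assume (A). If*

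$$N\ge\frac{4K\sqrt\gamma+\log(1/\rho)}{\epsilon^2}, \tag{10}$$

*then with probability $1-\rho$ we have $r(\hat W)\le r(\bar W)+\epsilon$ for every $T$.*

Under (B), Lemma 2 gives $K\sqrt\gamma\le\sqrt{\gamma K/\beta}$. So (10) follows from the sample condition in (1), with constant $1+4\sqrt{\gamma/\beta}$. **This proves [1, Theorem 2]**, with no upper limit on $T$.

The proof in fact shows that $r(0)\le r(\bar W)+\epsilon$. For these parameters, therefore, the theorem covers only problems on which there is almost nothing to learn. The cause is that $\gamma$ grows as $\tau$ shrinks. For example, take $D=K=R=1$ and $x=y=1$. Along the all-ones pattern, $f$ equals $1/(2+2\eta/\tau)$, so $\gamma\ge\tau^{-2}=N^2$.

The following theorem removes this defect by allowing $\lambda,\tau$ to stay fixed as $N$ grows.

**Theorem 3.** *Let $\tau R^2/2+\lambda K/\mu\le\epsilon/8$. Suppose that either*

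*(a) (A) holds and $T\ge 4\gamma K^2/(\mu^2\epsilon)$, or*

*(b) $T\ge4KR^2/(\mu\epsilon)$.*

*Then $r(\hat W)\le r(\bar W)+\epsilon$ with probability $1-\rho$, provided that*

$$N\ge\frac8{\epsilon^2}\Big(DT\log\Big(1+\frac{16T}{\epsilon\kappa}\Big)+\log\frac1\rho\Big). \tag{11}$$

Take $\tau=\epsilon/(8R^2)$ and $\lambda=\mu\epsilon/(16K)$, so that $1/\kappa=8R\sqrt{K/\mu}/\epsilon$. Under (A) and (B), the iteration condition in (1) implies (a), by Lemma 2. For $T$ of that order, (11) is the sample condition in (1). This is the second proof of the risk bound.

Case (b) needs neither (A) nor (B). For every distribution bounded as in Section 2, it gives excess risk $\epsilon$ with

$$O\Big(\frac{KR^2}{\epsilon}\Big)\ \text{components and}\ \ O\Big(\frac{DKR^2}{\epsilon^{3}}\log\frac{RK}{\epsilon\rho}\Big)\ \text{samples},$$

where the constants depend only on $\mu$. We do not claim a sample bound that is independent of both $T$ and $\gamma$, and the proof in [1] does not give one either.

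## 6 Appendix

The only result we quote is Hoeffding's inequality [10]: for $N$ i.i.d. variables in an interval of length $L$, the expectation exceeds the sample mean by more than $h>0$ with probability at most $\exp(-2Nh^2/L^2)$.

### 6.1 Proof for Lemma 1

By convexity and (5),

$$f(u)\ge f(c)+\sum_zs_z(c)(c_z-u_z)=F(c)-\sum_zs_z(c)u_z\ge F(c)-S(c)\|u\|_1 .$$

This is (6). Taking $u=a\bar c$ and using (4),

$$F(c)\le r_N(\bar W)+\frac{\tau R^2}{2a}+aKS(c).$$

The infimum over $a>0$ gives (7). ∎

### 6.2 Proof for Theorem 1

In either inequality, write the last term as $C/T$, and let $e_t$ be $F(c^t)$ minus the other two terms on the right. The sequence $e_t$ is nonincreasing, so we may assume $e_t>0$ for all $t\le T$. It suffices to show that

$$e_t-e_{t+1}\ge e_t^2/C\qquad(t<T). \tag{12}$$

Indeed, dividing by $e_te_{t+1}\le e_t^2$ gives $1/e_{t+1}-1/e_t\ge1/C$, and summing gives $e_T\le C/T$.

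Let $z$ be the pattern chosen at $c^t$ and put $s=s_z(c^t)$, so that $S(c^t)\le s/\mu$. Step 2 does at least as well as any increase of the single coefficient $c_z$.

*Inequality (8).* By (6), $0<e_t\le(s-\lambda)\|u\|_1/\mu$. By (A), increasing $c_z$ by $(s-\lambda)/\gamma$ lowers $F$ by at least $(s-\lambda)^2/(2\gamma)\ge e_t^2/C$. This is (12).

*Inequality (9).* Put $\sigma=\|v_z\|=\sqrt{2\tau s}$. By (7), $0<e_t\le(\sigma-\kappa)R\sqrt{K/\mu}$. Hence $s>\lambda$, and so $c_z^t=0$ by (5).

Keep the current rows in (3) and add the row $w=(\sigma-\kappa)v_z/\sigma$, with coefficient $c_z=\tau\|w\|/\kappa$. The two penalties together increase by $\kappa\|w\|$. Since $\|x_i\|\le1$, the squared loss falls by at least $\langle v_z,w\rangle-\|w\|^2/2$. So $F$ falls by at least $(\sigma-\kappa)^2/2\ge e_t^2/C$, which is (12). ∎

### 6.3 Proof for Lemma 2

Since $\bar c$ has integer entries, $\|\bar c\|_2^2\ge\|\bar c\|_1=K$. By (B),

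$$\frac12\ge F(0)\ge F(\bar c)-\langle\nabla F(\bar c),\bar c\rangle+\frac\beta2\|\bar c\|_2^2=f(\bar c)+\sum_zs_z(\bar c)\bar c_z+\frac\beta2\|\bar c\|_2^2\ge\frac{\beta K}2 .\qquad∎$$

### 6.4 Proof for Theorem 2

By (A), a step of length $S(0)/\gamma$ from the origin along the steepest coordinate lowers $f$ by at least $S(0)^2/(2\gamma)$. Since $f\ge0$ and $f(0)\le1/2$, we get $S(0)\le\sqrt\gamma$. So (7) at $c=0$, with $\tau R^2=1/N$, gives

$$r_N(0)-r_N(\bar W)\le\sqrt{2K\sqrt\gamma/N}.$$

By (2), $r(\hat W)\le r(0)$, and the fixed function $\ell_0-\ell_{\bar W}$ takes values in $[0,1/2]$. Hoeffding's inequality for this one function gives, with probability $1-\rho$,

$$r(\hat W)-r(\bar W)\le r(0)-r(\bar W)\le\sqrt{\frac{2K\sqrt\gamma}N}+\sqrt{\frac{\log(1/\rho)}{8N}}\le\epsilon .$$

The last step uses $\sqrt p+\sqrt q\le\sqrt{2p+2q}$ and (10). ∎

### 6.5 Proof for Theorem 3

In case (a), use (8) with $u=\bar c$, together with (4). In case (b), use (9) and the AM–GM bound $\kappa R\sqrt{K/\mu}\le\tau R^2/2+\lambda K/\mu$. Either way,

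$$r_N(\hat W)\le F(c^T)\le r_N(\bar W)+5\epsilon/8. \tag{13}$$

Each row $w_z$ of $\hat W$ lies in the ball of radius $1/(2\kappa)$, because with $c=c^T$,

$$\kappa\|w_z\|\le\frac{\tau\|w_z\|^2}{2c_z}+\lambda c_z\le F(c)\le\frac12 .$$

Put $\delta=\epsilon/(16T)$, and let $\mathcal N$ be a maximal $\delta$-separated subset of this ball. Every point of the ball is within $\delta$ of $\mathcal N$. The open balls of radius $\delta/2$ around the points of $\mathcal N$ are disjoint, so comparing volumes gives $|\mathcal N|\le(1+1/(\kappa\delta))^D$.

For each of the $|\mathcal N|^T$ matrices $V$ with $T$ rows from $\mathcal N$, the function $\ell_V-\ell_{\bar W}$ takes values in $[-1/2,1/2]$. By Hoeffding's inequality and (11), except with probability $|\mathcal N|^Te^{-N\epsilon^2/8}\le\rho$, all these matrices satisfy

$$r(V)-r(\bar W)\le r_N(V)-r_N(\bar W)+\epsilon/4. \tag{14}$$

Pad $\hat W$ with zero rows until it has $T$ rows, which does not change its loss. Round each row to $\mathcal N$ to obtain $V$. Every prediction $b^{\mathsf T}\hat Wx$ moves by at most $T\delta$, and hence so does the distance from $y$ to the nearest prediction. That distance lies in $[0,1]$, where $d\mapsto d^2/2$ is 1-Lipschitz. Thus $|\ell_{\hat W}-\ell_V|\le T\delta=\epsilon/16$ pointwise. Combining this with (13) and (14),

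$$r(\hat W)-r(\bar W)\le\frac{5\epsilon}8+\frac\epsilon4+2\cdot\frac\epsilon{16}=\epsilon .\qquad∎$$
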